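\documentclass[onecolumn,journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Em}{E_{\max}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\rms}[1]{\lVert #1 \rVert_{\mathrm{rms}}}

\begin{document}

\title{A Short Convergence Proof for\\ Sustainable Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the sustainable federated learning scheme of G\"uler and Yener, each client trains once per energy renewal cycle and multiplies its update by the length of that cycle. We give a short, self-contained proof of their convergence theorem, consisting of a one-round inequality and an induction. The proof adds to the loss a correction term that records how far each client is ahead of or behind its share of the training. It needs no virtual averaged models and no calculation of the mean or variance of the schedule. The resulting bound is a single term of the original one, divided by the number of local iterations, and it holds for deterministic schedules as well. The argument also closes a gap in the original analysis, which treats participation in a round as independent of the current model.
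\end{abstract}

\section{Introduction}

A device that runs on harvested energy cannot train whenever it is asked to. In federated learning \cite{mcmahan}, where a server builds a model from updates computed by many such devices, those that recharge quickly can gain undue influence. G\"uler and Yener \cite{GY} proposed a simple remedy. A client that needs $E_i$ rounds to recharge trains in one randomly chosen round out of every $E_i$, and multiplies its update by $E_i$. Their main theorem states that, for smooth and strongly convex losses, the expected error after $K$ iterations is $O(1/K)$, with explicit constants. This paper gives a short proof of that theorem.

The argument in \cite{GY} builds on the analyses of Stich \cite{stich} and Li et al.\ \cite{li}. It introduces two virtual sequences of models, proves two lemmas on the mean and variance of their difference, and refers to \cite{li} for the remainder, which takes three further lemmas and an induction. That route requires the schedule to be unbiased given the past. Here, however, a client that has trained is certain to stay idle for the rest of its cycle, so participation is correlated with the current model. As a result, the unbiasedness lemma of \cite{GY} fails (see Section~\ref{sec:examples}). We know of no other proof of the theorem.

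Later work has studied correlated participation in other settings. Wang and Ji \cite{wangji} obtain stationarity guarantees by averaging over a window of rounds common to all clients. Cho et al.\ \cite{cho} treat equal groups of clients visited in cyclic order, with a constant learning rate tuned to the horizon. Rodio et al.\ \cite{rodio} treat Markovian availability, with models projected onto a bounded set. In contrast, the theorem of \cite{GY} concerns the last iterate of an unprojected method with a prescribed decreasing learning rate. Its constants depend only on the largest $E_i$, although the cycles of all clients end together only once in $\mathrm{lcm}(E_1,\ldots,E_N)$ rounds.

Our proof uses one fact about the schedule: after $r$ rounds, the total weight given to client $i$ is within $E_i$ of $r$. We add to the loss a term proportional to this imbalance. The change in that term over one round cancels the scheduling error to first order, leaving the usual recursion for stochastic gradient descent (SGD). We never compare models more than one round apart, and we never use the distribution of the schedule.

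The ingredients have known origins. The correction is an instance of the perturbed Lyapunov function and Poisson equation methods of stochastic approximation \cite{kushner,bmp}. The closest finite-time use of these methods that we know is that of Karimi et al.\ \cite{kmmw} for Markov noise, and our Lemma~\ref{lem:steps} verifies step size conditions of the kind assumed there. Partial sums of gradient errors are used to study data orderings in \cite{lu,mohtashami}, and Xiang et al.\ \cite{xiang} account for missed rounds through an auxiliary sequence, for a different algorithm. The recursion on function values follows \cite{kns}, and starting the induction from the gradient bound follows \cite{rakhlin}. Our contribution is an explicit correction term for the schedule of \cite{GY}, with which these ideas give the whole theorem, constants included, in about a page.

\section{Problem Formulation}

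\subsection{Federated Learning Setup}

There are $N$ clients. Client $i$ has a differentiable loss $F_i:\mathbb{R}^d\to\mathbb{R}$ and a weight $p_i\geq0$, with $\sum_i p_i=1$. Starting from a fixed model $\bw^{(0)}$, the server seeks the minimizer $\bw^*$ of
\begin{equation}
F(\bw)=\sum_{i=1}^N p_iF_i(\bw).
\end{equation}
The iterations $t=0,1,\ldots$ are grouped into global rounds of length $T$. Round $r\geq0$ consists of $\cR_r=\{rT,\ldots,rT+T-1\}$, and $\bx_r\triangleq\bw^{(rT)}$ denotes the global model at its start. The losses are $\mu$-strongly convex and $L$-smooth, and the stochastic gradients have second moment at most $G^2$, as specified in Section~\ref{sec:analysis}. As in \cite{GY}, the learning rate is
\begin{equation}\label{eq:eta}
\eta_t=\frac{2}{\mu(\gamma+t)},\qquad \gamma=\max\{8\kappa,T\},\qquad \kappa=\frac{L}{\mu}.
\end{equation}

\subsection{Energy Profile of the Clients}

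One round of training costs client $i$ the energy that it collects in $E_i$ rounds, where $E_i$ is a positive integer. Its \emph{cycles} are the blocks of rounds $\{qE_i,\ldots,(q+1)E_i-1\}$ for $q\geq0$. We write $\Em=\max_iE_i$. As in \cite[Algorithm~1]{GY}, the number of iterations $K$ is a multiple of $TE_i$ for every $i$.

\textbf{Main Problem.} We wish to prove \cite[Theorem~1]{GY}, which states that the algorithm of Section~\ref{sec:alg} satisfies
\begin{equation}\label{eq:target}
\Ex[F(\bw^{(K)})]-F(\bw^*)\leq\frac{2\kappa}{\gamma+K}\left(\frac{B+C}{\mu}+2L\lVert\bw^{(0)}-\bw^*\rVert^2\right),
\end{equation}
where
\begin{equation}\label{eq:BC}
B=\sigma^2+6L\Gamma+8(T-1)^2G^2,\qquad C=4\Em^2T^2G^2.
\end{equation}
Here $\sigma^2$ bounds the variance of the stochastic gradients, and $\Gamma=F(\bw^*)-\sum_ip_i\min F_i\geq0$.

This statement corrects three misprints, in agreement with the result of \cite{li} on which it is modeled. The printed version has $\bw^{(T)}$ in place of $\bw^{(K)}$, omits the first plus sign in $B$, and carries a factor $\eta_t^2$, with $t$ unspecified, in $C$. Section~\ref{sec:examples} shows that the bound is false if that factor is kept.

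\section{Federated Learning with One Update per Cycle}\label{sec:alg}

We recall the three parts of the algorithm of \cite{GY}.

\subsection{Client scheduling}

Each client selects exactly one round from each of its cycles. In \cite{GY} the selection is uniformly random. We allow any selection, random or deterministic, that is independent of the data samples. Let $a_{i,r}=E_i$ if client $i$ selects round $r$, and $a_{i,r}=0$ otherwise. Define the \emph{imbalance} of client $i$ by
\begin{equation}\label{eq:s}
s_{i,0}=0,\qquad s_{i,r+1}=s_{i,r}+a_{i,r}-1.
\end{equation}
The increments sum to zero over every cycle. Hence, $k$ rounds into a cycle, the imbalance is either $-k$ or $E_i-k$, and so
\begin{equation}\label{eq:schedule}
0\leq a_{i,r}\leq\Em,\qquad |s_{i,r}|\leq\Em,\qquad s_{i,K/T}=0.
\end{equation}

\subsection{Local training}

In round $r$, client $i$ runs SGD from $\bx_r$. Its local model and stochastic gradient at iteration $t\in\cR_r$ are
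\begin{equation}\label{eq:local}
\bw_i^{(t)}=\bx_r-\sum_{u=rT}^{t-1}\eta_u\bg_i^{(u)},\qquad \bg_i^{(t)}=\nabla F_i(\bw_i^{(t)},\xi_i^{(t)}),
\end{equation}
where $\xi_i^{(t)}$ is a fresh uniform sample or minibatch from its data. Thus
\begin{equation}\label{eq:unbiased}
\Ex\big[\bg_i^{(t)}\,\big|\,\text{the schedule and all samples before time }t\big]=\nabla F_i(\bw_i^{(t)}).
\end{equation}
As in the analysis of \cite{GY}, these vectors are defined for every client, although only the scheduled clients compute them.

\subsection{Global model update}

Each scheduled client reports $E_i$ times its displacement over the round. The server adds these reports with weights $p_i$, so that
\begin{equation}\label{eq:global}
\bx_{r+1}=\bx_r-\sum_{i=1}^Np_i\,a_{i,r}\sum_{t\in\cR_r}\eta_t\bg_i^{(t)}.
\end{equation}

\section{Convergence Analysis}\label{sec:analysis}

We use three of the four assumptions of \cite{GY}. The variance bound is not needed.

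\begin{assumption}[Strong convexity]\label{as:convex}
For all $i$, $\bv$ and $\bw$,
$F_i(\bv)\geq F_i(\bw)+\inner{\nabla F_i(\bw)}{\bv-\bw}+\frac{\mu}{2}\lVert\bv-\bw\rVert^2$, where $\mu>0$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:smooth}
For all $i$, $\bv$ and $\bw$,
$F_i(\bv)\leq F_i(\bw)+\inner{\nabla F_i(\bw)}{\bv-\bw}+\frac{L}{2}\lVert\bv-\bw\rVert^2$.
\end{assumption}

\begin{assumption}[Bounded second moment]\label{as:moment}
For all $i$ and $t$, $\Ex\lVert\bg_i^{(t)}\rVert^2\leq G^2$.
\end{assumption}

Assumption~\ref{as:moment} concerns only total expectations along the iterates. No conditional or uniform bound is required.

The first two assumptions pass to $F$ by averaging, and they imply $\mu\leq L$. We use two textbook consequences. First, a convex function obeying the inequality in Assumption~\ref{as:smooth} has an $L$-Lipschitz gradient \cite[Theorem~2.1.5]{nesterov}. Second, minimizing both sides of the strong convexity inequality over $\bv$ gives
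\begin{equation}\label{eq:PL}
2\mu\big(F(\bw)-F(\bw^*)\big)\leq\lVert\nabla F(\bw)\rVert^2.
\end{equation}

Let $h_r\triangleq\sum_{t\in\cR_r}\eta_t$ be the total step size of round $r$, and write $\rms{X}=(\Ex\lVert X\rVert^2)^{1/2}$. Then
\begin{equation}\label{eq:rms}
\rms{\nabla F_i(\bx_r)}\leq G,\quad
\rms{\nabla F(\bx_r)}\leq G,\quad
\rms{\bw_i^{(t)}-\bx_r}\leq Gh_r,\quad
\rms{\bx_{r+1}-\bx_r}\leq\Em Gh_r
\end{equation}
for $t\in\cR_r$. The first bound is Jensen's inequality applied to \eqref{eq:unbiased} at time $rT$. The other three are the triangle inequality applied to $\nabla F=\sum_ip_i\nabla F_i$, to \eqref{eq:local}, and to \eqref{eq:global}.

\begin{lemma}[Slowly varying step sizes]\label{lem:steps}
We have $h_0\geq\frac{1}{6L}$ and, for all $r\geq0$,
\begin{equation}
h_r\leq2h_{r+1},\qquad 0\leq h_r-h_{r+1}\leq\tfrac{\mu}{2}h_r^2.
\end{equation}
\end{lemma}

\begin{proof}
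Since $\gamma+T\leq9\kappa T$, we have $h_0\geq T\eta_T\geq\frac{2}{9L}$. Since $\gamma\geq T$, we have $\eta_t\leq2\eta_{t+T}$. Finally, for $t\in\cR_r$,
\[
0\leq\eta_t-\eta_{t+T}=\tfrac{\mu}{2}\,\eta_t\cdot T\eta_{t+T}\leq\tfrac{\mu}{2}\,\eta_th_r.
\]
Summing the last two statements over $t\in\cR_r$ completes the proof.
\end{proof}

We now define the corrected loss. Let $\phi_{i,r}\triangleq\inner{\nabla F(\bx_r)}{\nabla F_i(\bx_r)}$, and set
\begin{equation}\label{eq:V}
\delta_r\triangleq\Ex[F(\bx_r)]-F(\bw^*),\qquad
c_r\triangleq h_r\sum_{i=1}^Np_i\,\Ex[s_{i,r}\phi_{i,r}],\qquad
V_r\triangleq\delta_r+c_r.
\end{equation}
To first order, one unit of weight given to client $i$ lowers the loss by $h_rp_i\phi_{i,r}$. One may therefore think of $V_r$ as the error that would remain if all imbalances were settled. By \eqref{eq:schedule}, \eqref{eq:PL}, \eqref{eq:rms} and the Cauchy--Schwarz inequality,
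\begin{equation}\label{eq:apriori}
\delta_r\leq\frac{G^2}{2\mu},\qquad \Ex|\phi_{i,r}|\leq G^2,\qquad |c_r|\leq\Em G^2h_r.
\end{equation}

\begin{lemma}[Progress in one round]\label{lem:round}
Let $A\triangleq L\Em^2G^2$. For all $r\geq0$,
\begin{equation}\label{eq:recursion}
V_{r+1}\leq(1-2\mu h_r)V_r+6Ah_r^2.
\end{equation}
\end{lemma}

\begin{proof}
Let $m_r=\sum_ip_i\Ex[a_{i,r}\phi_{i,r}]$. This term contains the correlation between the schedule and the model, and it will cancel. For the loss, we have
\begin{align}
\delta_{r+1}
&\leq\delta_r+\Ex\inner{\nabla F(\bx_r)}{\bx_{r+1}-\bx_r}+\tfrac12Ah_r^2\label{eq:d1}\\
&=\delta_r-\sum_{i}\sum_{t\in\cR_r}p_i\eta_t\,\Ex\big[a_{i,r}\inner{\nabla F(\bx_r)}{\nabla F_i(\bw_i^{(t)})}\big]+\tfrac12Ah_r^2\label{eq:d2}\\
&\leq\delta_r-h_rm_r+\tfrac32Ah_r^2,\label{eq:d3}
\end{align}
where \eqref{eq:d1} uses smoothness and \eqref{eq:rms}, and \eqref{eq:d2} uses \eqref{eq:unbiased} and \eqref{eq:global}. In \eqref{eq:d3} we replaced $\bw_i^{(t)}$ by $\bx_r$. By Cauchy--Schwarz and \eqref{eq:rms}, this changes each expectation by at most $\Em\cdot G\cdot LGh_r\leq Ah_r$.

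For the correction, note that
\[
\phi_{i,r+1}-\phi_{i,r}
=\inner{\nabla F(\bx_{r+1})-\nabla F(\bx_r)}{\nabla F_i(\bx_{r+1})}
+\inner{\nabla F(\bx_r)}{\nabla F_i(\bx_{r+1})-\nabla F_i(\bx_r)},
\]
so $\Ex|\phi_{i,r+1}-\phi_{i,r}|\leq2L\Em G^2h_r$, again by Cauchy--Schwarz and \eqref{eq:rms}. Together with Lemma~\ref{lem:steps}, this gives
\begin{equation}\label{eq:shift}
\Ex\big|s_{i,r+1}(h_{r+1}\phi_{i,r+1}-h_r\phi_{i,r})\big|
\leq\Em\big(\tfrac{\mu}{2}G^2+2L\Em G^2\big)h_r^2\leq\tfrac52Ah_r^2.
\end{equation}
Therefore,
\begin{align}
c_{r+1}
&\leq h_r\sum_ip_i\,\Ex[s_{i,r+1}\phi_{i,r}]+\tfrac52Ah_r^2\label{eq:c1}\\
&=c_r+h_rm_r-h_r\Ex\lVert\nabla F(\bx_r)\rVert^2+\tfrac52Ah_r^2,\label{eq:c2}
\end{align}
where \eqref{eq:c1} uses \eqref{eq:shift}, and \eqref{eq:c2} uses \eqref{eq:s} and $\sum_ip_i\phi_{i,r}=\lVert\nabla F(\bx_r)\rVert^2$.

Adding \eqref{eq:d3} and \eqref{eq:c2} removes $m_r$. By \eqref{eq:PL}, we obtain
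\[
V_{r+1}\leq V_r-2\mu h_r\delta_r+4Ah_r^2=(1-2\mu h_r)V_r+2\mu h_rc_r+4Ah_r^2,
\]
and $2\mu h_rc_r\leq2Ah_r^2$ by \eqref{eq:apriori}.
\end{proof}

The convergence guarantee now follows by induction.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:moment} hold, let the learning rate be \eqref{eq:eta}, and let $K$ be a multiple of every $TE_i$. Then, for every schedule allowed in Section~\ref{sec:alg},
\begin{equation}\label{eq:main}
\Ex[F(\bw^{(K)})]-F(\bw^*)\leq\frac{8\kappa\Em^2TG^2}{\mu(\gamma+K)}=\frac{2\kappa}{\gamma+K}\cdot\frac{C}{\mu T}.
\end{equation}
In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{proof}
We claim that $V_r\leq4Ah_r/\mu$ for all $r$. Whenever $h_r\geq\frac1{6L}$, and in particular for $r=0$, this is immediate from \eqref{eq:apriori}:
\[
V_r\leq\frac{G^2}{2\mu}+\Em G^2h_r\leq(3\kappa+\Em)G^2h_r\leq\frac{4A}{\mu}h_r.
\]
It remains to pass from $r$ to $r+1$ when $h_{r+1}<\frac1{6L}$. In this case $2\mu h_r\leq4\mu h_{r+1}<1$, so Lemmas~\ref{lem:round} and~\ref{lem:steps} give
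\[
V_{r+1}\leq(1-2\mu h_r)\frac{4A}{\mu}h_r+6Ah_r^2
=\frac{4A}{\mu}\Big(h_r-\frac{\mu}{2}h_r^2\Big)\leq\frac{4A}{\mu}h_{r+1}.
\]
This proves the claim. At $r=K/T$ every imbalance is zero, so $\delta_r=V_r\leq4AT\eta_K/\mu$, which is \eqref{eq:main}. The bound \eqref{eq:target} follows because $B\geq0$ and $T\geq1$.
\end{proof}

\section{Examples}\label{sec:examples}

Two exact computations support our comments on \cite{GY}. Neither is used in the proof above.

\textbf{Setup.} Take $N=T=d=1$, the dataset $\{-1,1\}$, and the sample loss $4(w-\xi)^2$. Then $F(w)=4w^2+4$, $w^*=0$, $\mu=L=\gamma=8$, $\sigma^2=64$ and $\Gamma=0$. With the uniformly random schedule of \cite{GY} and $a_t=a_{1,t}$, the algorithm reads
\begin{equation}\label{eq:example}
w^{(t+1)}=w^{(t)}-\frac{2a_t}{8+t}\big(w^{(t)}-\xi^{(t)}\big),
\end{equation}
where the $\xi^{(t)}$ are independent uniform signs.

\textbf{Bias of a single round.} Let $\overline v^{(t+1)}$ be the right side of \eqref{eq:example} with $a_t$ replaced by $1$. Lemma~1 of \cite{GY} would give $\Ex[w^{(t+1)}-\overline v^{(t+1)}]=0$. Take $E_1=2$ and $w^{(0)}=1$. The iterates stay in $[-1,1]$, so the assumptions hold with $G=16$. The pair $(a_0,a_1)$ is equally likely to be $(2,0)$ or $(0,2)$, and the corresponding conditional means of $w^{(1)}$ are $\frac12$ and $1$. Hence
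\[
\Ex\big[w^{(2)}-\overline v^{(2)}\big]=-\frac29\,\Ex\big[(a_1-1)w^{(1)}\big]=-\frac29\Big(-\frac14+\frac12\Big)=-\frac1{18}\neq0.
\]

\textbf{The printed constant.} Take $E_1=K=8$ and $w^{(0)}=0$. The first update occurs at some time $J\leq7$ and gives $|w^{(8)}|=16/(8+J)\in(1,2]$. The left side of \eqref{eq:target} therefore exceeds $4$. All later updates are convex combinations of $w^{(t)}$ and $\pm1$, so $|w^{(t)}|\leq2$ throughout and we may take $G=24$. If $C$ contained the factor $\eta_t^2\leq32^{-2}$, then $C\leq144$ for every $t$, and the right side of \eqref{eq:target} would be at most $\frac{2}{16}\cdot\frac{64+144}{8}=3.25$. The bound would thus fail.

\section{Conclusion}

The convergence theorem of G\"uler and Yener follows from a single recursion for the loss corrected by the clients' imbalances. The proof uses only the deterministic properties \eqref{eq:schedule} of the schedule. The guarantee therefore comes from scaling each update by $E_i$, and it remains valid if every client trains, with this scaling, as soon as its energy arrives. We have not determined whether the quadratic dependence on $\Em$ in \eqref{eq:main} is necessary.

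\begin{thebibliography}{99}

\bibitem{mcmahan}
H.~B. McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{GY}
B.~G\"uler and A.~Yener, ``Sustainable federated learning,'' arXiv:2102.11274, 2021.

\bibitem{stich}
S.~U. Stich, ``Local SGD converges fast and communicates little,'' in \emph{Proc. ICLR}, 2019.

\bibitem{li}
X.~Li, K.~Huang, W.~Yang, S.~Wang, and Z.~Zhang, ``On the convergence of FedAvg on non-IID data,'' in \emph{Proc. ICLR}, 2020, arXiv:1907.02189.

\bibitem{wangji}
S.~Wang and M.~Ji, ``A unified analysis of federated learning with arbitrary client participation,'' in \emph{Proc. NeurIPS}, 2022, arXiv:2205.13648.

\bibitem{cho}
Y.~J. Cho, P.~Sharma, G.~Joshi, Z.~Xu, S.~Kale, and T.~Zhang, ``On the convergence of federated averaging with cyclic client participation,'' in \emph{Proc. ICML}, 2023, arXiv:2302.03109.

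\bibitem{rodio}
A.~Rodio, F.~Faticanti, O.~Marfoq, G.~Neglia, and E.~Leonardi, ``Federated learning under heterogeneous and correlated client availability,'' arXiv:2301.04632, 2023.

\bibitem{kushner}
H.~J. Kushner and G.~G. Yin, \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{bmp}
A.~Benveniste, M.~M\'etivier, and P.~Priouret, \emph{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.

\bibitem{kmmw}
B.~Karimi, B.~Miasojedow, E.~Moulines, and H.-T. Wai, ``Non-asymptotic analysis of biased stochastic approximation scheme,'' in \emph{Proc. COLT}, 2019, arXiv:1902.00629.

\bibitem{lu}
Y.~Lu, S.~Y. Meng, and C.~De~Sa, ``A general analysis of example-selection for stochastic gradient descent,'' in \emph{Proc. ICLR}, 2022.

\bibitem{mohtashami}
A.~Mohtashami, S.~U. Stich, and M.~Jaggi, ``Characterizing \& finding good data orderings for fast convergence of sequential gradient methods,'' arXiv:2202.01838, 2022.

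\bibitem{xiang}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su, ``Efficient federated learning against heterogeneous and non-stationary client unavailability,'' in \emph{Proc. NeurIPS}, 2024, arXiv:2409.17446.

\bibitem{kns}
H.~Karimi, J.~Nutini, and M.~Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak--\L{}ojasiewicz condition,'' in \emph{Proc. ECML PKDD}, 2016, arXiv:1608.04636.

\bibitem{rakhlin}
A.~Rakhlin, O.~Shamir, and K.~Sridharan, ``Making gradient descent optimal for strongly convex stochastic optimization,'' in \emph{Proc. ICML}, 2012, arXiv:1109.5647.

\bibitem{nesterov}
Y.~Nesterov, \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\end{thebibliography}

\end{document}
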